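# On the Limit of the Volumetric Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mut and Terlaky showed that the volumetric path of a linear optimization problem in canonical form need not converge to the volumetric center of the optimal set. We give a short proof of their theorem, using the problem of minimizing $y$ over the trapezoid $0\le x\le 1$, $0\le y\le 1+x$. If the path converged to the center, then the sum and the product of two explicit functions would be stationary at the same point of the optimal edge. The product rule shows that this is impossible. Neither the limit nor the center has to be computed.

## 1 Introduction

Consider the problem

$$\text{(LP)}\qquad \min\ c^Tz\qquad \text{s.t.}\quad a_i^Tz\ge b_i,\quad i=1,\dots,m,$$

where $c\neq 0$ and the feasible set $P\subset\mathbb R^n$ is bounded and contains a strictly feasible point. On the interior of $P$, the Hessian of the logarithmic barrier and the volumetric barrier are

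$$H(z)=\sum_{i=1}^m\frac{a_ia_i^T}{(a_i^Tz-b_i)^2},\qquad V(z)=\log\det H(z).$$

The barrier $V$ is due to Vaidya [4], who proved that it is strictly convex. For $\mu>0$ we write $z(\mu)$ for the minimizer of $c^Tz+\mu V(z)$. The curve $\mu\mapsto z(\mu)$ is the *volumetric path*.

With the logarithmic barrier in place of $V$, the path ends at the analytic center of the optimal set [3]. Halická, de Klerk and Roos [1] showed that this can fail in semidefinite optimization. Mut and Terlaky [2] proved that the analogous statement for $V$ fails already for (LP). They take a planar problem with five constraints and expand $\det H$ as a rational function of two variables. After rescaling it by the square of the vanishing slack, they use uniform convergence and convexity to pass to the limit in its minimizers. Finally they compute the limit and the center numerically. We know of no other proof in the literature.

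We keep their planar setting and their rescaling, but pass to the limit in the first order condition. It then suffices to show that two derivatives have no common zero, and for a suitable trapezoid this takes one line. The expansion, the argument on convergence of minimizers, and both numerical computations are no longer needed. The complete proof consists of Proposition 2.2 and Theorem 3.1, and it uses no result of [2].

## 2 A property of the volumetric path

We use the definition of the center given in [2, Section 3].

**Definition 2.1.** *Let $I$ index the constraints that are strict on the relative interior of the optimal set, and suppose that*

$$\overline H(z)=\sum_{i\in I}\frac{a_ia_i^T}{(a_i^Tz-b_i)^2}$$

*is nonsingular there. The volumetric center of the optimal set is the minimizer of $\log\det\overline H$ over this relative interior.*

From now on $n=2$ and $z=(x,y)$. A subscript $x$ denotes a partial derivative. We write

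$$S=\overline H_{11},\qquad D=\det\overline H.$$

**Proposition 2.2.** *Suppose that the objective is $y$, that the optimal set is an edge on the line $y=0$, and that the only constraint outside $I$ is $y\ge0$, listed once. If the volumetric center $p$ of the edge is an accumulation point of $z(\mu)$ as $\mu\to0$, then*

$$S_x(p)=D_x(p)=0.$$

*Proof.* The point $p$ minimizes $D$ on an open horizontal segment, so $D_x(p)=0$. Since $H=\overline H+\operatorname{diag}(0,y^{-2})$, we have

$$y^2\det H=S+y^2D. \tag{1}$$

The objective does not involve $x$, so $V_x=0$ at every point of the path. By (1), this says that

$$S_x+y^2D_x=0\qquad\text{at } z(\mu).$$

The constraints in $I$ are strict at $p$, so $S$ and $D$ are smooth near $p$. Passing to the limit along a sequence $z(\mu_k)\to p$ gives $S_x(p)=0$. □

## 3 The limit and the center

**Theorem 3.1.** *For the problem*

$$\min\ y\qquad\text{s.t.}\quad x\ge0,\quad 1-x\ge0,\quad 1+x-y\ge0,\quad y\ge0,$$

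*the volumetric center of the optimal set is not the limit of the volumetric path as $\mu\to0$, nor even an accumulation point.*

*Proof.* The feasible set is a trapezoid, and the optimal set is its edge $[0,1]\times\{0\}$. The set $I$ consists of the first three constraints, so

$$\overline H=\begin{bmatrix}f+g&-g\\-g&g\end{bmatrix},\qquad\text{where}\quad f=\frac1{x^2}+\frac1{(1-x)^2},\quad g=\frac1{(1+x-y)^2}.$$

Thus $S=f+g$ and $D=fg$. The center exists, because $D$ is positive on the open edge and tends to infinity at both ends. On the open edge we have $f>1>g$ and $g_x<0$, and therefore

$$D_x-gS_x=(f-g)\,g_x<0.$$

Hence $S_x$ and $D_x$ cannot both vanish at the center, and Proposition 2.2 gives the result. □

This proves the theorem of Mut and Terlaky. The next two remarks are not needed for it. They recover the more specific information obtained in [2].

**Remark 3.2 (the original example).** Example 3.1 of [2] can be settled by hand in the same way. The substitution $x=x_1$, $y=10x_2-1$ only rescales $\mu$ and adds constants to the functions being minimized. It turns that example into

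$$\min\ y\qquad\text{s.t.}\quad x\ge0,\quad 1-x\ge0,\quad 1-x+y\ge0,\quad 9-x-y\ge0,\quad y\ge0.$$

Put $u=x^{-2}$, $v=(1-x)^{-2}$ and $w=(9-x)^{-2}$. For $0<x<1$ and $y=0$,

$$\overline H=\begin{bmatrix}u+2v+w&w-v\\w-v&v+w\end{bmatrix},\qquad S=u+2v+w,\qquad D=uv+uw+v^2+5vw.$$

Since $v>w$ and $v_x,w_x>0$, we get

$$D_x-(v+w)S_x=(u+3w)\,v_x+(u+4v-w)\,w_x>0.$$

By Proposition 2.2, the path does not converge to the center.

**Remark 3.3 (where the path ends).** For a problem of the form in Proposition 2.2, the path converges to the minimizer of $S$ on the optimal edge.

To see this, note first that $V$ has a lower bound $V_0$, since the slacks are bounded on $P$. Hence $y(\mu)\le y+\mu\,(V(x,y)-V_0)$ for every interior point $(x,y)$, and so $y(\mu)\to0$. Now fix a point $(t,0)$ of the open edge. For small $\mu$ the point $(t,y(\mu))$ is interior and has the same objective value as $z(\mu)$. The minimality of $z(\mu)$, together with (1) and $D\ge0$, gives

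$$S(z(\mu))\le S(t,y(\mu))+y(\mu)^2D(t,y(\mu))\longrightarrow S(t,0).$$

The function $S$ is a sum of positive multiples of inverse squares of slacks, so it is continuous as a map $P\to(0,\infty]$. Thus every accumulation point of the path minimizes $S$ on the edge. There $S$ is strictly convex and infinite at both ends, so the minimizer is unique. Convergence follows from the compactness of $P$.

In the example of Remark 3.2, $\log S(x,0)$ is exactly the limit function that is minimized numerically in [2].

## 4 Conclusion

In the planar setting of Proposition 2.2, the limit of the volumetric path minimizes one entry of $\overline H$ on the optimal edge, while the volumetric center minimizes the determinant of $\overline H$. For the trapezoid of Theorem 3.1 these two functions are $f+g$ and $fg$, and they have no common stationary point along the edge. The failure discovered by Mut and Terlaky therefore occurs with four constraints, none of them redundant, and with all data in $\{0,1,-1\}$.

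## References

[1] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM Journal on Optimization*, 12(4):1090–1099, 2002.

[2] M. Mut and T. Terlaky. On the volumetric path. Technical report, Department of Industrial and Systems Engineering, Lehigh University, October 2010. Available at optimization-online.org/2010/10/2779.

[3] C. Roos, T. Terlaky, and J.-P. Vial. *Interior Point Methods for Linear Optimization*. Springer, 2005.

[4] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
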